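# Stability and Delay of a Buffered IEEE 802.11 DCF Model with Short Mini-Slots

Claude

*Autonomous unpublished manuscript*

**Abstract** — Yin, Wong and Lee derived a characteristic equation for the throughput of the non-saturated 802.11 DCF by assuming that transmission attempts are Poisson. We drop this assumption and analyze the joint Markov chain of all $n$ input buffers. The input is Poisson, and the access rules are theirs: probabilistic exponential backoff without cut-off, and immediate access for fresh packets. For every fixed $n\ge2$, traffic split and retransmission factor $q$, we prove that the maximum stable throughput falls short of the channel limit by $\Theta(a)$ as the mini-slot length $a$ tends to zero. The characteristic equation predicts a loss of order at least $\sqrt a$. For fixed $n$ and fixed input rates below the channel limit, we show that the stable region of $q$ starts at $\Theta(a)$ and extends to $1-o(1)$. The $k$-th moment of delay becomes finite at $q=(1+o(1))(\beta a)^{1/(k+1)}$, with $\beta$ explicit. We also give a non-asymptotic, closed-form sufficient condition for stability. The results cover both the Basic and the RTS/CTS access mechanisms.

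*Keywords: IEEE 802.11 DCF, exponential backoff, channel capture, stability, queueing delay.*

## I. INTRODUCTION AND OVERVIEW

Nodes running the IEEE 802.11 distributed coordination function (DCF) sense the channel in mini-slots of length $a$ and back off after collisions. A successful transmission lasts $T_S$ and a collision lasts $T_C$. The Basic and RTS/CTS mechanisms differ in these two values, and in both $a$ is much smaller than $T_S$.

Yin, Wong and Lee [1] extended Bianchi's saturation analysis [2] to buffered nodes that transmit with probability $q^i$ in backoff phase $i$. Their Theorem 1 expresses the throughput as a function of the attempt rate. From it they obtain a stable throughput region and a bounded delay region for $q$. The derivation treats the attempts as Poisson and each buffer as a separate queue. Similar decoupling assumptions underlie the analysis in [3] and the delay-moment conditions in [4] and [5]. The large-population limit theory in [6] concerns fixed attempt probabilities.

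Rigorous work on unbounded backoff has concentrated on slots of equal length. With an infinite population, binary exponential backoff is unstable [7], and so is every other backoff protocol [8]. With $n$ buffers, binary exponential backoff is stable at total rates $n^{-O(\log n)}$ [9] and $O(n^{-3/4-\delta})$ [10]. It is unstable above rate $1/2$ for large $n$, while superlinear polynomial backoff is stable at all rates below one [11].

The closest rigorous results concern saturated nodes. Barletta and Borgonovo [12] proved that under immediate access one node captures the channel. Combes, Mathieu and Bonald [13] treated initial attempt probabilities below one, and obtained stability conditions by comparing $q$ with the busy probabilities of smaller networks. Neither paper determines the stability or delay of buffered nodes in the presence of capture.

We address these questions for the DCF model of [1]. Theorem 1 replaces the characteristic equation by upper and lower throughput bounds whose losses have the same order in $a$. For small $a$, every fixed $q$, including $q=1/2$, carries loads above the maximum of that equation. Theorem 2 gives an explicit stability condition and locates the stable throughput region. Theorem 3 gives the sharp threshold for each moment of delay. To our knowledge, these are the first such results for this model without decoupling.

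The asymptotic results keep $n$ fixed, and how small $a$ must be depends on $n$. We do not treat the finite cut-off or the post-transmission backoff of the deployed standard.

Our proofs use potentials that combine queue lengths with backoff windows, as in [9]–[11]. We average their drift over stationary laws at infinity, following the methods of induced chains [14] and average Lyapunov functions [15].

Section II sets up the model and proves the throughput theorem. Sections III and IV treat the two regions, and Section V concludes.

## II. JOINT QUEUING MODEL FOR THE 802.11 DCF

### A. *Channel and Input Buffers*

Node $j\in\mathcal N=\{1,\dots,n\}$ has an infinite FIFO buffer and independent Poisson input of rate $\lambda_j>0$. This is the continuous-time version of the Bernoulli input in [1]. Put $r=1/q$, $\rho_j=\lambda_jT_S$, $\lambda=\sum_j\lambda_j$ and $\rho=\lambda T_S$. A subscript $U\subseteq\mathcal N$ denotes a sum over $U$, and the subscript $-j$ a sum over $\mathcal N\setminus\{j\}$. Let
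$$\mu=\lambda-\min_j\lambda_j,\qquad \beta=\frac{\mu}{1-\mu T_S}.$$

Time is a sequence of slots. A slot is idle, successful or collided according as zero, one or more nodes transmit. Its length is $a$, $T_S$ or $T_C$, respectively. The last two kinds are called busy, and they include the trailing DIFS.

At the start of a slot, node $j$ holds $Q_j$ packets. If $Q_j>0$, it has a phase $b_j\ge-d$, where the fixed integer $d\ge0$ models DIFS sensing. The node transmits, independently of the others, with probability $p_j=q^{b_j}$ if $Q_j>0$ and $b_j\ge0$. Otherwise $p_j=0$. Phases change only as follows.

1) A successful node removes one packet at the end of the slot. Its next packet, if any, is in phase $0$.

2) Every node involved in a collision adds $1$ to its phase.

3) An empty node that receives packets enters phase $-d$ after an idle slot, and phase $1$ after a busy slot.

4) A negative phase increases by $1$ after an idle slot, and becomes $1$ after a busy slot.

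These rules define a Markov chain $X_t$. The empty state $\mathbf 0$ has a self-loop and is accessible from every state, so there is at most one stationary law. We call the network *stable* if the mean time to enter $\mathbf 0$ is finite from every state, including the return time from $\mathbf 0$. The output rate of each node then equals its input rate.

Let $\iota(x),\sigma(x),c(x)$ be the probabilities of the three slot types in state $x$. Put $f=\sigma+c$ and $D=a\iota+T_S\sigma+T_Cc$. Let $u_j(x)$ be the probability that a node other than $j$ transmits. Define $Y=\sum_jQ_j$, and let $w_j=r^{b_j}$ if $j$ is in a phase $b_j\ge1$ and $w_j=0$ otherwise. Writing $\Delta$ for the mean one-slot increment, we have
$$\Delta Q_j=\lambda_jD-\Pr\{j\text{ succeeds}\},\qquad \Delta w_j=ru_j-1\quad\text{if }w_j>0. \tag{1}$$
If $w_j=0$, then $\Delta w_j$ is $r$ times the probability that $j$ enters phase $1$.

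The increments of $Q_j$ and $w_j$ have bounded mean absolute value. Under a stationary law, $\min(Q_j,m)$ and $\min(w_j,m)$ have mean increment zero. By dominated convergence, so do $Q_j$ and $w_j$.

### B. *Sub-Networks and Channel Capture*

The sub-network $U\subseteq\mathcal N$ is obtained by deleting the other nodes. Call $U$ *admissible* if it has a stationary law, and write $\sigma_U,c_U,f_U,D_U$ for the stationary means. The empty set is admissible, with $f_\emptyset=0$ and $D_\emptyset=a$. By (1), $\sigma_U=\lambda_UD_U$.

**Lemma 1.** Let $n\ge2$ and $\kappa=(1-q)^{-(n-2)}-1$. Let $U\ne\mathcal N$ be admissible with $\rho_U<1$. Then
$$f_U\ge\frac{\lambda_Ua}{1-\rho_U+\lambda_Ua}. \tag{2}$$
If $\lambda_U(T_S+\kappa T_C)<1$, then also
$$D_U\le\frac{a+T_C(\lambda_Ua)^2/2}{1-\lambda_U(T_S+\kappa T_C)},\qquad f_U\le(1+\kappa)\lambda_UD_U+\frac{(\lambda_Ua)^2}{2}. \tag{3}$$

**Proof:** We have $\sigma_U=\lambda_UD_U\ge\lambda_Ua(1-f_U)+\rho_U\sigma_U$ and $f_U\ge\sigma_U$. This gives (2).

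If at most one node is in phase $0$, then $\sigma(x)\ge(1-q)^{n-2}f(x)$, so $c(x)\le\kappa\sigma(x)$. Two nodes can be in phase $0$ together only if both received packets in an idle slot exactly $d+1$ slots earlier. That has probability at most $(\lambda_Ua)^2/2$. Hence $c_U\le\kappa\lambda_UD_U+(\lambda_Ua)^2/2$. Combining this with $D_U\le a+\rho_UD_U+T_Cc_U$ gives (3). ∎

The next lemma is a quantitative form of the capture effect proved in [12].

**Lemma 2.** Suppose node $i$ has infinitely many packets and is in phase $0$, and all other nodes are non-empty with phases at least $B\ge1$. Let $\tau$ be the first slot in which another node transmits while $b_i\neq0$. Then
$$\Pr\{\tau<\infty\}\le \frac{n^2q^{B-1}}{1-q}.$$

**Proof:** Before $\tau$ no other node succeeds, and $b_i\in\{0,1\}$. Thus $G_t=\sum_{j\ne i}p_j(t)$ is non-increasing for $t\le\tau$.

A slot $t$ with $b_i=0$ is a collision with probability at most $G_t$. Node $i$ then needs $r$ slots on average to transmit again. Another node transmits in one of these slots with probability at most $rG_t$. Therefore
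$$\Pr\{\tau<\infty\}\le r\,E\sum_{t\le\tau}G_t^2\le rn\sum_{j\ne i}E\sum_{t\le\tau}p_j(t)\,1\{j\text{ transmits in slot }t\}.$$
Up to $\tau$, node $j$ transmits at most once in each phase. The inner sum is thus at most $q^B/(1-q)$. ∎

We now allow $Q_j=\infty$ and $b_j=\infty$, with $q^\infty=0$ and $\infty\pm1=\infty$. A node with $b_j=\infty$ is *silent*. The extended state space is countable, and it is compact in the product topology. The transition operator maps continuous functions to functions that are jointly continuous in the state and in the parameters $a\ge0$, $q\in(0,1)$, $\lambda_j>0$. The functions $u_j$, $\Delta Q_j$ and $\Delta w_j$ extend with the same continuity.

The *boundary* is the set of states with an infinite coordinate. A *boundary law* is the stationary law of a positive recurrent class in the boundary. Lemmas 3–5 below allow $a=0$ and $n=1$.

**Lemma 3.** Let $\pi$ be a boundary law and $A$ its set of silent nodes. Then $\pi(\Delta w_j)=0$ for $j\notin A$, and $\pi$ is of one of two types.

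*Type I.* One node $i$ has $Q_i=\infty$ and $b_i=0$, and $A=\mathcal N\setminus\{i\}$. Here $\pi(f)=1$ and $\pi(\Delta Q_j)=\rho_j-1\{j=i\}$.

*Type II.* $A\neq\emptyset$, and $U=\mathcal N\setminus A$ is admissible and follows its stationary law. Here $\pi(f)=f_U$ and $\pi(\Delta Q_j)=\lambda_jD_U1\{j\in A\}$.

**Proof:** The set of infinite coordinates never changes. If all non-silent nodes have finite queues, they evolve as a sub-network, and $\pi$ is of Type II. Otherwise some non-silent node $i$ has $Q_i=\infty$. If all other nodes are silent, then $i$ reaches phase $0$ and stays there, which is Type I.

Suppose that another node $j$ is non-silent. For any $B$, the following path has positive probability. Node $i$ transmits, and if it collides, it transmits alone in the next slot. Every node receives a packet during this success. All non-silent nodes then collide $B$ times, after which $i$ transmits alone.

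The resulting state satisfies the hypothesis of Lemma 2. For large $B$, with positive probability node $j$ never succeeds afterwards, so $b_j\to\infty$. This contradicts recurrence.

The stated averages follow from (1) and the zero-mean property in Section II-A. ∎

### C. *Network Throughput*

A *test polynomial* is a homogeneous polynomial $V$ of degree $s\ge1$ in $v=(w,Q)$, with non-negative coefficients, in which each monomial involves at most one of the variables $w_j$. For a boundary law $\pi$, define the averaged drift $H_\pi(v)$ by linearity from
$$w_j^pR(Q)\ \longmapsto\ 1\{j\in A,\,p\ge1\}\,\big(r^p\pi(f)-1\big)w_j^{p-1}R(Q)+w_j^p\sum_i\pi(\Delta Q_i)\,\partial_iR(Q). \tag{4}$$
A non-zero vector $v\ge0$ is *compatible* with $\pi$, or with a boundary state, if it vanishes on all coordinates that are finite there.

**Lemma 4.**

(a) Suppose $H_\pi(v)<0$ for every boundary law $\pi$ and every compatible $v$. Then the network is stable, and $Y^{s-1}$ has finite stationary mean.

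(b) If moreover $s=1$, the mean time to enter $\mathbf 0$ from $x$ is at most $C_0(1+V(x))$. One constant $C_0$ works for all parameters $(a,q,\lambda_j)$ near the given ones.

(c) Let $g$ be continuous on the extended space, with $\pi(g)>0$ for every boundary law. Then for some $T$, we have $\sum_{t<T}E_xg(X_t)>0$ for all but finitely many finite states $x$.

The proof is in Appendix I.

**Lemma 5.** Suppose $\rho<1$ and
$$f_U+\frac{(1-q)\mu D_U}{1-\rho}<q\quad\text{for every admissible }U\ne\mathcal N. \tag{5}$$
Then the network and all its sub-networks are stable.

**Proof:** Take $V=\sum_j(\lambda_j/\lambda)w_j+CY$, with $C$ slightly larger than $(r-1)\mu/(\lambda(1-\rho))$. For Types I and II, respectively,
$$H_\pi=(r-1)\frac{\lambda_{-i}}{\lambda}-C(1-\rho)<0,\qquad H_\pi=\frac{\lambda_A}{\lambda}\big(rf_U-1+C\lambda D_U\big)<0.$$
So Lemma 4(a) applies. Deleting nodes increases neither $\mu$ nor $\rho$, so every sub-network inherits (5). ∎

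**Lemma 6.** Let $U\neq\emptyset$, and let $(q,(\lambda_j)_{j\in U})$ range over a compact subset of $\{0<q<1,\ \lambda_j>0,\ \rho_U<1\}$. There are $a_0>0$ and $C_1$ such that, for $a\le a_0$, the sub-network $U$ is stable and $f_U,D_U\le C_1a$.

**Proof:** At $a=0$, the empty state of every sub-network is absorbing. The left side of (5) is then zero, so the proof of Lemma 5 applies to $U$.

By Lemma 4(b) and compactness, for small $a$ the mean time to enter $\mathbf 0$ from a state with $w=0$ is $O(1+Y)$, uniformly in the parameters. A slot spent in $\mathbf 0$ leads to such a state, with $Y$ Poisson of mean $\lambda_Ua$. The mean return time to $\mathbf 0$ is therefore $1+O(a)$, and $U$ is non-empty with stationary probability $O(a)$. Both bounds follow. ∎

**Theorem 1.** Fix $n\ge2$, $q\in(0,1)$, $T_S$, $T_C$, $d$ and the traffic shares $\lambda_j/\lambda$. There are $\Gamma$ and $a_0>0$ such that, for $a\le a_0$, the network is stable whenever
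$$\lambda\le\frac1{T_S+\Gamma a}. \tag{6}$$
For every $a>0$, the network has no stationary law if
$$\lambda>\frac1{T_S+(r-1)a}. \tag{7}$$

**Proof:** Define $\lambda_0$ by $\lambda_0(T_S+\kappa T_C)=1/2$, and let $U\ne\mathcal N$ be admissible. For $\lambda\le\lambda_0$ we use (3). For $\lambda_0\le\lambda\le1/T_S$ we use Lemma 6, which applies because $\rho_U\le1-\min_j\lambda_j/\lambda$. Thus $f_U,D_U\le C_1a$ for small $a$, uniformly in $\lambda\le1/T_S$.

Under (6) we have $1-\rho\ge\lambda\Gamma a$. The left side of (5) is then at most $C_1a+C_1/\Gamma$. This is less than $q$ when $\Gamma=2rC_1$ and $a$ is small, which proves stability.

Now assume (7). Choose $C$ with $C\lambda a>1$ and $C(1-\rho)<r-1$. Put $M=\max_jw_j$ and $V=M+CY$. If $M=w_j>0$, then $\Delta M\ge ru_j-1$ and $u_j\ge f-1/M$. Hence, for some $\varepsilon>0$,
$$\Delta V\ge\iota\,(C\lambda a-1)+\sigma\,\big(r-1-C(1-\rho)\big)+c\,(r-1)-\frac rM\ \ge\ \varepsilon-\frac rM .$$
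If $M=0$, then $\Delta V\ge-C$. So $\Delta V\ge g:=\varepsilon-C'/(1+M)$ everywhere, for a suitable $C'$.

Since $n\ge2$, every boundary law has a silent node, so $\pi(g)=\varepsilon$. By Lemma 4(c), $V(X_{mT})$, $m\ge0$, is a submartingale until $X_{mT}$ enters a finite set $F\ni\mathbf 0$. Its increments have bounded conditional mean absolute value.

If a stationary law existed, $F$ would be reached in finite mean time from every state $x$ accessible from $\mathbf 0$. Optional stopping would give $V(x)\le\max_FV$. This is impossible, because $V$ is unbounded on those states. ∎

To compare with [1], write $z=aG$, where $G$ is the attempt rate. The characteristic equation in Theorem 1 of [1] is equivalent to the equality in
$$\frac1\lambda=T_S+\frac{a+T_C(e^z-1-z)}{z}\ \ge\ T_S+\sqrt{2aT_C}. \tag{8}$$
When $a\le a_0$ and $a<2T_C/\Gamma^2$, condition (6) therefore includes stable loads at which this equation has no root. The reason is capture. A node with a long queue drives the others into high phases and then sends many packets with few collisions.

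## III. STABLE THROUGHPUT REGION

In this section we fix the input rates and ask which retransmission factors make the network stable.

### A. *Stability Condition*

**Theorem 2.** Fix $n\ge2$, $T_S$, $T_C$, $d$ and input rates with $\rho<1$.

(a) For any $a>0$, the network is stable if $\mu(T_S+\kappa T_C)<1$ and
$$q>\frac{\mu\big(a+T_C(\mu a)^2/2\big)}{1-\mu(T_S+\kappa T_C)}\left(1+\kappa+\frac{1-q}{1-\rho}\right)+\frac{(\mu a)^2}2. \tag{9}$$
It is not stable if $q<\lambda a/(1-\rho+\lambda a)$.

(b) For every $\delta\in(0,1)$ and all sufficiently small $a$, condition (5) holds, and the network is stable, throughout
$$(1+\delta)\,\frac{2-\rho}{1-\rho}\,\beta a\le q\le1-\delta. \tag{10}$$

**Proof:** Every $U\neq\mathcal N$ has $\lambda_U\le\mu$, so (3) and (9) imply (5). The instability condition is a rearrangement of (7).

For (b), note that $\kappa\to0$ as $q\to0$. Hence there is $q_0>0$ such that, for $q\le q_0$ and small $a$, the right side of (9) is below the left end of (10). For $q\in[q_0,1-\delta]$, Lemma 6 shows that the left side of (5) is uniformly $O(a)$. It is thus less than $q_0$ for small $a$. ∎

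### B. *Regions of the Two Access Mechanisms*

The necessary and sufficient lower limits on $q$ differ asymptotically by a factor of at most $(2-\rho)/(1-\rho)$, for every $n$. They coincide for two equally loaded nodes. Neither depends on $T_C$.

The collision length does enter the finite-$a$ condition (9). The example in [1] has $a=1$ and ten equally loaded nodes. The following table evaluates (9) for it.

| Mechanism | $T_S$ | $T_C$ | $\lambda$ | Stable by (9) | Region reported in [1] |
|---|---|---|---|---|---|
| Basic | 180 | 175 | 0.3/177 | $[0.006,\,0.14]$ | $[0.049,\,0.875]$ |
| RTS/CTS | 192 | 9 | 0.3/189 | $[0.005,\,0.37]$ | $[0.0478,\,\approx1]$ |

In our model, stability thus extends to factors at least eight times smaller than the lower limits reported in [1]. Both networks are unstable for $q\le0.0022$. Condition (9) does not reach the upper limits reported in [1].

## IV. BOUNDED DELAY REGION

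Stability does not guarantee a finite mean delay. We now determine where each moment of delay becomes finite.

### A. *Delay Moment Condition*

Each buffer is FIFO with Poisson input, and later arrivals to a buffer do not affect a packet's delay. By the distributional form of Little's law [16], the $k$-th factorial moment of the time-stationary queue length at node $j$ equals $\lambda_j^k$ times the $k$-th moment of delay. Slot lengths are bounded above and away from zero. In a stable network, the $k$-th delay moment is therefore finite at every node if and only if $Y^k$ has finite stationary mean.

**Lemma 7.** Let the network be stable. Suppose there are $\varphi>q^{k+1}$ and $\varepsilon>0$ such that, for all large $\ell$, some node reaches phase $\ell$ during an excursion from $\mathbf 0$ with probability at least $\varepsilon\varphi^\ell$. Then $Y^k$ has infinite stationary mean.

**Proof:** Consider a node in phase $\ell$. With probability bounded away from zero, it does not transmit for $2\lceil r^\ell\rceil$ slots and receives $\Omega(r^\ell)$ packets in the first half of them. The expected sum of $Y^k$ over an excursion is thus $\Omega(\varphi^\ell r^{(k+1)\ell})$ for all large $\ell$. It is therefore infinite. ∎

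### B. *Delay Threshold of Exponential Backoff*

**Theorem 3.** Fix $n\ge2$, $T_S$, $T_C$, $d$, input rates with $\rho<1$, an integer $k\ge1$ and $\delta\in(0,1)$. The following hold for all sufficiently small $a$.

(a) If $q^{k+1}\ge(1+\delta)\beta a$ and $q\le1-\delta$, the network is stable and every node has a finite $k$-th moment of delay.

(b) If $q^{k+1}\le(1-\delta)\beta a$, then either the network is not stable or some node has an infinite $k$-th moment of delay.

**Proof of (a):** Let $s=k+1$, and let $\eta\in(0,1)$ be chosen below. Put
$$Z_j=\frac{Y-(1-\eta)Q_j}{1-\rho_{-j}},\qquad\text{so that}\qquad \eta Y\le Z_j\le\frac Y{1-\rho}.$$
Set $\gamma_0=1$ and $\gamma_{m+1}=\gamma_mr^{s-m}/((m+1)(1-\eta))$. We use the test polynomial
$$V=\sum_j\sum_{m=0}^{s-1}\gamma_mw_j^{s-m}Z_j^m+\frac{nr\gamma_{s-1}}{s(1-\rho)^s}\,Y^s .$$
For a boundary law $\pi$, write $\psi_j=\pi(f)+\pi(\Delta Z_j)/(1-\eta)$. For compatible $v$, formula (4) gives
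$$H_\pi=\sum_{j\in A}\sum_{m=0}^{s-2}\gamma_m\big(r^{s-m}\psi_j-1\big)w_j^{s-m-1}Z_j^m+\gamma_{s-1}J, \tag{11}$$
where
$$J=\big(r\pi(f)-1\big)\sum_{j\in A}Z_j^{s-1}+\frac{nr\,\pi(\Delta Y)}{(1-\rho)^s}\,Y^{s-1}.$$
A compatible $v$ has $Y>0$, or $w_j>0$ for some $j\in A$. By Lemma 4(a), it suffices to show that $\psi_j<q^s$ for all $j\in A$, and that $J<0$ when $Y>0$.

*Type I.* For $j\in A$ we have $\pi(\Delta Z_j)=-1+\eta\rho_j/(1-\rho_{-j})\le-(1-\eta)$, so $\psi_j\le0$. Also $\pi(\Delta Y)=-(1-\rho)$, which gives $J\le-n\,(Y/(1-\rho))^{s-1}$.

*Type II.* For $j\in A$,
$$\psi_j=f_U+\frac{(\lambda_{A\setminus\{j\}}+\eta\lambda_j)D_U}{(1-\eta)(1-\rho_{-j})}.$$
By (3), as $(\eta,q,a)\to0$, the upper limit of $\psi_j/a$ is at most
$$\frac1{1-\rho_U}\left(\lambda_U+\frac{\lambda_{A\setminus\{j\}}}{1-\rho_{-j}}\right)=\frac{\lambda_{-j}}{1-\rho_{-j}}\le\beta .$$
The equality uses $\lambda_U\rho_{-j}=\lambda_{-j}\rho_U$. We can therefore fix $\eta$ and $q_0$ so that $\psi_j<(1+\delta)\beta a\le q^s$ for $q\le q_0$ and small $a$. For $q\in[q_0,1-\delta]$, Lemma 6 gives $\psi_j=O(a)<q_0^s$.

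In both ranges $f_U,D_U\le C_1a$, with $C_1$ independent of $q$. Moreover $ra\le\beta^{-1/s}a^{1-1/s}\to0$. Hence, for small $a$,
$$J\le\left[-(1-C_1ra)\,\eta^{s-1}+\frac{n\lambda C_1\,ra}{(1-\rho)^s}\right]Y^{s-1},$$
and the bracket is negative. ∎

**Proof of (b):** Assume that the network is stable, and put $L=2\beta(2-\rho)/(1-\rho)$. For small $a$ we have $q\le1/2$. We verify the hypothesis of Lemma 7 in two cases.

*Case 1: $q\ge La$.* We adapt the phase-climbing argument of [13]. Let $j$ have the smallest input rate, and put $U=\mathcal N\setminus\{j\}$. By Theorem 2(b) and Lemma 5, $U$ is stable. By (2), $f_U\ge\beta a/(1+\beta a)>q^{k+1}$ for small $a$. Fix $\varphi\in(q^{k+1},f_U)$.

If $j$ transmits while $U$ is stationary, it collides with probability $f_U$. Choose a finite set $F$ of states of $U$, containing the empty state, such that a collision leaving $U$ in $F$ has probability greater than $\varphi$.

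While $j$ waits in phase $\ell$, the nodes of $U$ evolve as a sub-network, independently of the geometric waiting time. As $\ell\to\infty$, their law at the transmission of $j$ converges in total variation to the stationary law, uniformly over starting states in $F$.

Thus, for $\ell\ge\ell_0$, the network moves from "$b_j=\ell$, $U$ in $F$" to "$b_j=\ell+1$, $U$ in $F$" with probability at least $\varphi$, without emptying. An excursion reaches $b_j=\ell_0$ with $U$ empty with positive probability. So Lemma 7 applies.

*Case 2: $q<La$.* Here sub-networks may be unstable, so we use capture instead. We claim that there is $\theta>0$, independent of $a$ and $q$, with the following property. For small $a$ and all large $\ell$, from any state whose largest phase is $\ell$, some node reaches phase $\ell+1$ before the network empties with probability at least $\theta q$. Lemma 7 then applies with $\varphi=\theta q>q^2\ge q^{k+1}$.

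Let $i$ be in phase $\ell$, and put $N=\lfloor r^{\ell-1}\min_j\lambda_j/(8L)\rfloor$. We may assume $a\le\min(T_S,T_C)$. With probability at least $1/4$, node $i$ does not transmit for $\lceil r^\ell\rceil$ slots and receives at least $4N$ packets in them. If its next transmission collides, we are done. Otherwise, with probability $\prod_j(1-e^{-\rho_j})$, every node receives a packet during that success. Then $b_i=0$ and all other phases are at least $1$. For its next $3N$ departures, we may treat the buffer of $i$ as infinite.

Define a round as the wait for the next collision, followed by the wait for the next busy slot. Call the round good if the collision involves a node of lowest phase among those other than $i$, and the next busy slot is a success of $i$. These two events have conditional probabilities at least $1/n$ and $(1-q)^{n-1}/n\ge1/(2n)$.

At most $2n$ consecutive good rounds raise all other phases to at least $3$. The number of departures in each of these rounds is dominated by a geometric variable of mean $r^2$. So for large $\ell$, this stage is completed within $N$ departures with probability at least $\frac12(2n^2)^{-2n}$.

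Now fix $j\neq i$. Generate its transmissions in the slots with $b_i=0$ from independent geometric counters $\xi_m$ of mean $r^m$, one for each phase $m$. Consider the three independent events
$$\sum_{m=3}^{\ell-2}\xi_m\le N,\qquad \xi_{\ell-1}\le N/2,\qquad \xi_\ell\le N/2 .$$
Their probabilities are $1-O(q)$, $\Omega(1)$ and $\Omega(q)$, with constants independent of $a$, $q$ and $\ell$. The first estimate is Markov's inequality.

Lemma 2 with $B=3$ gives $\Pr\{\tau<\infty\}\le2n^2q^2$. Hence all three events and $\{\tau=\infty\}$ occur together with probability $\Omega(q)$. In that case $j$ reaches phase $\ell+1$ within $2N$ slots having $b_i=0$, and so within $2N$ further departures. This proves the claim. ∎

For $k=1$, the bounded delay region starts at $(1+o(1))\sqrt{\beta a}$. The lower limit in [1, eq. (34)] is asymptotic to $\sqrt{\lambda a/(1-\rho)}$. It thus has the correct order, and the correct constant is obtained by replacing $\lambda$ with the load $\mu$ offered by all nodes except the lightest.

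## V. CONCLUSION

We have analyzed the joint chain of a buffered DCF model without assuming Poisson attempts. For a fixed population and short mini-slots, capture makes the throughput loss of order $a$, whereas the characteristic equation predicts at least order $\sqrt a$. In the same regime we located the lower end of the stable throughput region within an explicit factor, and found the asymptotic threshold of every delay moment.

The exact constant at the lower end of the stable region remains undetermined, except for two equally loaded nodes. Our compactness argument also gives no explicit dependence of $\Gamma$ and $a_0$ on $n$.

## APPENDIX I. PROOF OF LEMMA 4

Write $v(x)=(w,Q)$ and $|x|=1+\sum_j(w_j+Q_j)$. Put $g_{j,0}=0$, $g_{j,1}=\Delta w_j$, and $g_{j,p}=r^pu_j-1$ for $p\ge2$. Define $H(v,x)$ by linearity from
$$w_j^pR(Q)\longmapsto g_{j,p}(x)\,w_j^{p-1}R(Q)+w_j^p\sum_i\Delta Q_i(x)\,\partial_iR(Q).$$
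This function is continuous, and homogeneous of degree $s-1$ in $v$. By Lemma 3, its $\pi$-average is $H_\pi(v)$ for compatible $v$. Let $H_T(v,x)=\sum_{t<T}E_xH(v,X_t)$, which is also continuous.

*Step 1: expansion of the drift.* Use primes for values after one slot, and split the increment of $w_j^pR$ as
$$(w_j'^{\,p}-w_j^p)R+w_j^p(R'-R)+(w_j'^{\,p}-w_j^p)(R'-R).$$

The mean of $w_j'^{\,p}-w_j^p$ is exactly $g_{j,p}w_j^{p-1}$, unless $w_j=0$ and $p\ge2$. In that case it is bounded, and $R$ has degree at most $s-2$.

The increments of $Q$ have bounded moments, even given the set of transmitters. Taylor's formula therefore handles the second term, with error $O(|x|^{s-2})$.

In the third term, $w_j'^{\,p}-w_j^p$ is bounded if $w_j=0$. Otherwise it is $O(w_j^p)$ with probability $1/w_j$ and zero with the remaining probability. This term thus has mean $O(|x|^{s-2})$.

Hence $\Delta V(x)=H(v(x),x)+O(|x|^{s-2})$, with no error when $s=1$. The same splitting shows that each monomial in $v$ occurring in $H$ has mean absolute increment $O(|x|^{s-2})$. Also $E_x|X_t|^m=O(|x|^m)$ for fixed $t$ and $m\ge0$. So for fixed $T$,
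$$E_xV(X_T)-V(x)=H_T(v(x),x)+O(|x|^{s-2}). \tag{12}$$

*Step 2: choice of $T$.* We claim that for some $T$, $H_T(v,x)<0$ for every boundary state $x$ and every compatible $v$ with coordinate sum one. Otherwise there is such a pair $(v_T,x_T)$ with $H_T(v_T,x_T)\ge0$ for each $T$.

Pass to a subsequence along which $x_T$ has a fixed set $I$ of infinite coordinates, $v_T\to v$, and the laws $T^{-1}\sum_{t<T}\Pr_{x_T}\{X_t\in\cdot\}$ converge weakly to some $\nu$. By continuity of the transition operator, $\nu$ is stationary. It is carried by the closed set where the coordinates in $I$ are infinite, and $\int H(v,x)\,\nu(dx)\ge0$.

The state space is countable, so $\nu$ is a mixture of boundary laws. The vector $v$ is compatible with each of them. This contradicts the hypothesis.

*Step 3: proof of (a).* Every sequence with $|x_m|\to\infty$ has a subsequence along which $x_m$ tends to a boundary state and $v(x_m)/|x_m|$ tends to a compatible vector with sum one. By (12) and Step 2, there are therefore $\varepsilon>0$ and a finite set $F$ such that
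$$E_xV(X_T)-V(x)\le-\varepsilon|x|^{s-1}\qquad(x\notin F). \tag{13}$$
By Foster's argument, $F$ is reached in mean time at most $TV(x)/\varepsilon$. From $F$, the state $\mathbf 0$ is reached within a fixed number of slots with probability bounded below, and the mean of $V$ after these slots is bounded. Repeating such trials bounds the mean time to enter $\mathbf 0$ by $C_0(1+V(x))$.

For a positive recurrent kernel $P$ and non-negative finite functions $V$ and $h$, the inequality $PV\le V-h+\text{const}$ implies that $h$ has finite stationary mean [17, Theorem 14.3.7]. Applied to (13), this completes (a).

*Step 4: proofs of (b) and (c).* If $s=1$, then (12) is exact and $H_T$ does not depend on $v$. It is jointly continuous in the state and the parameters, and negative on the compact boundary. Hence (13) holds with the same $T$, $\varepsilon$ and $F$ for nearby parameters. The other bounds in Step 3 are also locally uniform, which proves (b).

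Step 2 uses only the continuity of $H$, so it applies to $H=-g$. The resulting strict inequality holds on a neighborhood of the boundary, and the complement of such a neighborhood is finite. This proves (c). ∎
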